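# Scaling-Law Analysis of SignSGD Beyond Gaussian Features: A Minimum Batch Size and a Saturating Data Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling laws for SignSGD are derived in Gaussian models, and the central limit theorem suggests that they should carry over to other data once the batch is large. We determine how large it must be. In feature-space linear regression, we derive the worst-case scaling law of mini-batch SignSGD over all features with diagonal power-law covariance and bounded sixth moments. The law contains a new term, created during burn-in and forgotten slowly. We also show that the batch size must be at least of order the square root of the number of learned modes. Consequently, SignSGD has a *lower* critical batch size that grows polynomially with the data budget. With a constant learning rate, its worst-case data exponent saturates below $4/5$, so SGD overtakes it on sufficiently easy tasks.

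## 1 Introduction

Li et al. (2026) showed that, in linear regression with a diagonal power-law covariance, the loss of SignSGD (Bernstein et al., 2018) follows

$$\mathbb E[\mathcal L(\theta_k)]\asymp(\eta\sqrt B\,k)^{-2s}+\eta/\sqrt B. \tag{1}$$

Here $\eta$ is the learning rate, $B$ the batch size, and $s$ the relative difficulty. The signal exponent is twice that of SGD, which raises the data exponent from $s/(s+1)$ to $2s/(2s+1)$. Their derivation treats the gradient noise as Gaussian and appeals to the central limit theorem for large $B$. Wang et al. (2026) extend the law to learning-rate schedules through an SDE, and also discuss other noise models. They assume Gaussian features, as do Kim et al. (2026) and Xiao et al. (2025). For SGD, moment conditions on the features are enough (Li et al., 2025).

Some condition on $B$ is to be expected, because a sign follows the median of the gradient rather than its mean. This causes known failures of sign-sign adaptive filters (Dasgupta & Johnson, 1986) and of SignSGD (Karimireddy et al., 2019). Larger batches restore convergence guarantees (Bernstein et al., 2018; Safaryan & Richtárik, 2021). These results do not identify the resulting **scaling law**. We therefore ask: *at which batch sizes is (1) determined by the covariance and the target alone, and what replaces it otherwise?*

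We answer with matching upper and lower bounds for the discrete algorithm run on actual samples. For some tasks, the batch needed to make the Gaussian model accurate exceeds the largest batch that the data budget can support.

## 2 Setup

**Notation.** The constants $c,C$ and those hidden in $\lesssim,\asymp,O(\cdot)$ depend only on $\alpha,\beta,A$ below. We write $|\cdot|_p$ for the $\ell^p$ norm, $|\cdot|=|\cdot|_2$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

**Feature-space linear regression.** Let $y=\langle\phi,\theta^*\rangle+\epsilon$, where $\phi=(\phi_j)_{j\ge1}$ and $\epsilon\sim\mathcal N(0,1)$ are independent. The excess risk is $\mathcal L(\theta)=\frac12\mathbb E\langle\phi,\theta-\theta^*\rangle^2$. Starting at $\theta_0=0$, SignSGD draws $B$ fresh samples per step and sets

$$\theta_{k+1}=\theta_k-\eta S_k,\qquad S_k=\operatorname{sgn}\Big(\sum_{i=1}^B\big(\langle\phi^{(i)},\theta_k\rangle-y^{(i)}\big)\phi^{(i)}\Big),$$

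with $\operatorname{sgn}(0)=0$. As in the main theorem of Li et al. (2026), we take $\alpha\ge\beta>2$ and $s=(\alpha-1)/\beta$. Fix $A\ge2^\alpha$.

**Assumption 2.1** (Diagonal power-law covariance). $\mathbb E[\phi\phi^\top]=H=\operatorname{diag}(\lambda_j)$, and both $j^\beta\lambda_j$ and $j^\alpha\lambda_j|\theta^*_j|^2$ lie in $[1/A,A]$.

**Assumption 2.2** (Bounded moments). $\|\langle\phi,x\rangle\|_6\le A\|\langle\phi,x\rangle\|_2$ for all $x$.

An *instance* is a feature law and a target satisfying both assumptions. Every instance has Hessian-aligned noise: the single-sample gradient covariance lies between $H$ and $(1+2A^4\mathcal L)H$. Define

$$\mathcal W(\eta,B,k)=\sup_{\text{instances}}\mathbb E[\mathcal L(\theta_k)],\qquad t=\eta\sqrt B\,k,\qquad \gamma=\frac{\eta}{\sqrt B},\qquad N=t^{2/\beta}.$$

These are the worst-case loss, the intrinsic time, the effective learning rate, and the number of learned modes.

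## 3 Worst-Case Scaling Law for the Loss Dynamics of SignSGD

**Theorem 3.1** (Worst-case scaling law). *There is $c_0>0$ such that, whenever $\eta k\ge1/c_0$, $\eta\sqrt B\le c_0$ and $N\le c_0B^2$,*

$$\mathcal W(\eta,B,k)\asymp\underbrace{t^{-2s}}_{\text{signal learning}}+\underbrace{\eta/\sqrt B}_{\text{noise}}+\underbrace{B^{-1}t^{-(2-2/\beta)}}_{\text{burn-in imprint}}. \tag{2}$$

*If also $N^{\alpha-\beta}\le c_0B$, then (1) holds for every instance.*

The first two conditions describe the usual scaling regime. The next theorem shows what happens without the third.

**Theorem 3.2** (Small-batch instability). *There is $C_1$ such that for every integer $n\ge C_1$, one instance has the following properties for all schedules $\eta_i\ge0$ and all $k$.*

- *If $C_1B^2\log n\le n$, then $\mathbb E[\mathcal L(\theta_k)]\ge\frac14n^{1-\alpha}$. Moreover, $\mathbb E[\mathcal L(\theta_k)]\to\infty$ if $\sum_i\eta_i=\infty$.*
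- *If only $C_1B^2\le n$, then $\mathbb E[\mathcal L(\theta_k)]\ge\frac14n^{1-\alpha}-C_1n^{-\beta}\log n\sum_{i<k}\eta_i^2$.*

The proofs are in Appendices A and B. The features in the lower bounds are centrally symmetric and uniformly sub-Gaussian, and their gradient noise is symmetric at the optimum.

### 3.1 Proof intuition

Skewness biases each expected sign by up to $\sqrt{\mathcal L/B}$. This has two effects.

**Burn-in imprint.** During burn-in the loss is of order one and the leading coordinates travel a distance of order one. Each slow coordinate can therefore be displaced by $B^{-1/2}$. Modes beyond $N$ keep this displacement, at a cost of $B^{-1}\sum_{j>N}\lambda_j\asymp B^{-1}t^{-(2-2/\beta)}$.

**Feedback.** In a learned mode, the bias shifts the equilibrium and adds $\mathcal L/B^2$ to the loss. Over $N$ modes, a loss $\mathcal L$ thus generates a loss $(N/B^2)\mathcal L$. The loop can become unstable when $N\gg B^2$.

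## 4 Implications for the Data-Limited Regime

For a data budget $D$, let $\mathcal W_D(B)=\inf_\eta\mathcal W(\eta,B,\lfloor D/B\rfloor)$. This is the best guarantee that a constant learning rate gives over all instances. Set

$$B_-=D^{\frac{\max\{1,\,2(\alpha-\beta)\}}{\beta(2s+1)}},\qquad B_+=D^{\frac{2\min\{s,1\}}{2s+1}}.$$

**Theorem 4.1** (Lower critical batch size). *There is $C$ such that $\mathcal W_D(B)\lesssim D^{-2s/(2s+1)}$ whenever $CB_-\le B\le B_+/C$. Conversely, if $\mathcal W_D(B)\le C_*D^{-2s/(2s+1)}$ and $D$ is large, then $B_-\lesssim B\lesssim B_+$, with constants that also depend on $C_*$.*

**Theorem 4.2** (Saturation of the data exponent). *With $\bar s=\min\{s,\,2-1/\beta\}$,*

$$\min_{1\le B\le D}\mathcal W_D(B)\asymp D^{-\frac{2\bar s}{2\bar s+1}}.$$

The limit $B_+$ comes from the stability and burn-in constraints of the Gaussian theory. The limit $B_-$ is new. SGD with a constant step attains the exponent $s/(s+1)$ on every instance (Appendix C.3), so three phases arise.

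- **Full advantage ($\alpha\le2\beta$).** A suitable batch size guarantees the Gaussian exponent $2s/(2s+1)$.
- **Saturation ($2\beta<\alpha<4\beta-1$).** Now $B_-\gg B_+$. The worst-case exponent stays at $(4\beta-2)/(5\beta-2)$, which still exceeds that of SGD.
- **Reversal ($\alpha>4\beta-1$).** SGD has a strictly larger worst-case exponent, although (1) favors SignSGD for every $s$.

## References

- Bernstein, Wang, Azizzadenesheli, Anandkumar (2018). signSGD: Compressed optimisation for non-convex problems. ICML.
- Chapman, Robbins (1951). Minimum variance estimation without regularity assumptions. *Ann. Math. Statist.*
- Dasgupta, Johnson (1986). Some comments on the behavior of sign-sign adaptive identifiers. *Systems & Control Letters.*
- Dümbgen, van de Geer, Veraar, Wellner (2010). Nemirovski's inequalities revisited. *Amer. Math. Monthly.*
- Hall (1987). Edgeworth expansion for Student's t statistic under minimal moment conditions. *Ann. Probab.*
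- Karimireddy, Rebjock, Stich, Jaggi (2019). Error feedback fixes SignSGD and other gradient compression schemes. ICML.
- Kim, Song, Yun (2026). Scaling laws of SignSGD in linear regression: When does it outperform SGD? arXiv:2603.02069.
- Li et al. (2025). Functional scaling laws in kernel regression: Loss dynamics and learning rate schedules. NeurIPS.
- Li, Wang, Wang, Wang, Wang, Wu (2026). Scaling-law analysis of SignSGD: From feature-space linear regression to LLM pre-training.
- Safaryan, Richtárik (2021). Stochastic sign descent methods: New algorithms and better theory. ICML.
- Wang, Li, Wang, Wang, Wang, Wu (2026). When and how SignSGD outperforms SGD: A functional scaling law perspective. arXiv:2611.16560.
- Xiao, Marshall, Agarwala, Paquette (2025). Exact risk curves of signSGD in high-dimensions. ICML.

# Appendix

## A Derivation of the SignSGD Scaling Law

### A.1 Preliminaries

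Put $z_j=\phi_j/\sqrt{\lambda_j}$ and $e_j=\sqrt{\lambda_j}(\theta_j-\theta_j^*)$, so that $\mathcal L=|e|^2/2$. We write $e_{i,j}$ for coordinate $j$ at step $i$ and $\mathbf e_i$ for the whole vector at step $i$. Let $m_j=\mathbb E[S_j\mid e]$ be the drift. Let $\psi=2\Phi-1$, where $\Phi$ is the standard normal distribution function. The function $\psi$ is odd, and its first three derivatives are bounded by $1$.

We use three standard facts. First, let $X_i$ be independent and centered, and let $G$ be a centered Gaussian with the variance of $\sum_iX_i$. Lindeberg's bound states that

$$\Big|\mathbb Eg\Big(\sum_iX_i\Big)-\mathbb Eg(G)\Big|\le\sup|g'''|\sum_i\mathbb E|X_i|^3. \tag{3}$$

Second, if $Z\in\mathbb R^B$ has i.i.d. entries with $\mathbb EZ_1^2=1$ and $\mathbb EZ_1^4\lesssim1$, then

$$\big\||Z|-\sqrt B\big\|_2\lesssim1,\qquad \mathbb P(|Z|^2\le B/2)\le\exp(-cB). \tag{4}$$

These follow from $\operatorname{Var}|Z|^2\lesssim B$ and from $\mathbb E\exp(-xZ_1^2)\le\exp(-x+Cx^2)$ for $x\ge0$. Third, for fixed $p>1$, splitting the sum at $j=x^{2/\beta}$ gives

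$$\sum_jj^{-p}\exp(-cxj^{-\beta/2})\lesssim x^{-2(p-1)/\beta}\qquad(x>0). \tag{5}$$

In the rest of this appendix we assume the first three conditions of Theorem 3.1, with $c_0$ small. They imply $B\ge c_0^{-1/2}$, $\gamma\le c_0/B$ and $t\le B^\beta$.

### A.2 Analysis of the training dynamics

Set $y_j=j^{-(\beta+2)/8}$, which is square summable, and $R=1+(A\sum_jj^{-\alpha})^{1/2}+3|y|$.

**Lemma A.1** (Drift). *There is $a>0$ such that, for $|e|\le R$,*

$$m_j=a_j\operatorname{sgn}(e_j)\min\{1,\sqrt B|e_j|\}+b_j,\qquad a\le a_j\le2,\qquad|b_j|\lesssim|e|/\sqrt B.$$

*Proof.* Let $Z,W\in\mathbb R^B$ hold the batch values of $z_j$ and of $\sum_{l\ne j}e_lz_l$. Put $Y=\langle Z,W\rangle/|Z|$, with $Y=0$ if $Z=0$. Integrating out the label noise gives, for every $e$ and $B$,

$$m_j=\mathbb E\,\psi(e_j|Z|+Y). \tag{6}$$

Define $b_j=\mathbb E\psi(Y)$ and $Y_0=\langle Z,W\rangle/\sqrt B$. The products $Z_iW_i$ are centered and satisfy $\|Z_iW_i\|_3\le A^2|e|$. Hence $\|Y_0\|_2\lesssim|e|$, and (3) gives $|\mathbb E\psi(Y_0)|\lesssim|e|^3/\sqrt B$.

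On $\{|Z|^2>B/2\}$ we have $|Y|\le\sqrt2|Y_0|$, and always $|Y|\le|W|$. By (4) and Cauchy–Schwarz, $\|Y\|_2\lesssim|e|$. Since $Y-Y_0=Y(1-|Z|/\sqrt B)$, (4) also gives $\mathbb E|Y-Y_0|\lesssim|e|/\sqrt B$. This proves the bound on $b_j$.

The difference $\psi(e_j|Z|+Y)-\psi(Y)$ has the sign of $e_j$, and its expected size is at most $\min\{2,\sqrt B|e_j|\}$. For a large constant $C$, the event $\{|Z|^2>B/2,\ |Y|\le C\}$ has probability at least $c$. On this event the size is at least $\psi'(C+1)\min\{1,|e_j|\sqrt{B/2}\}$. $\square$

Let $T=\inf\{i:|\mathbf e_i|>R\}$. Before time $T$ we have $|b_j|\le\bar b:=C/\sqrt B\le a/4$.

**Lemma A.2** (Confinement). $\mathbb E\big[(1+|\mathbf e_k|^2+|\mathbf e_{k\wedge T}|^2)\mathbf 1_{T\le k}\big]\lesssim\gamma^2$.

*Proof.* Let $\Lambda_j=j^{(\beta-2)/4}\gamma^{-1/2}$. By the Azuma–Hoeffding inequality and a union bound, outside an event of probability $O(k^2\exp(-\gamma^{-1/2}/2))$,

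$$\Big|\sum_{l=i}^{i'-1}(S_{l,j}-m_{l,j})\Big|\le\sqrt{(i'-i)\Lambda_j}\quad\text{for all }j\text{ and all }i<i'\le k. \tag{7}$$

We show that (7) forces $T>k$. Put $i'=k\wedge T$ and

$$H_j=|e_{0,j}|+y_j+\frac{2\bar b}{a\sqrt B}\mathbf 1_{j\le N},\qquad d_j=\frac a2\min\{1,\sqrt By_j\}.$$

Suppose $|e_{i',j}|>H_j$, and let $i<i'$ be the last time with $|e_{i,j}|\le H_j$. Each step has length at most $\eta\sqrt{\lambda_j}\le y_j$, so the coordinate keeps one sign on $[i+1,i']$. On $[i+1,i'-1]$, its drift toward zero is at least $d_j-\bar b\mathbf 1_{j>N}$ by Lemma A.1. Using (7) and $\sqrt{x\Lambda_j}-xd_j\le\Lambda_j/(4d_j)$, we get

$$|e_{i',j}|\le H_j+y_j+\eta\sqrt{\lambda_j}\Big(\frac{\Lambda_j}{4d_j}+k\bar b\mathbf 1_{j>N}\Big).$$

Here $\eta\sqrt{\lambda_j}\Lambda_j/d_j\lesssim y_j^2\gamma^{-1/2}\max\{\eta,\gamma/y_j\}\le\sqrt{c_0}\,y_j$. Thus, in all cases,

$$|e_{i',j}|\le|e_{0,j}|+3y_j+CB^{-1}\min\{1,tj^{-\beta/2}\}.$$

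The last term has $\ell^2$ norm $O(\sqrt N/B)\le1$. Therefore $|\mathbf e_{i'}|\le R$ and $T>k$.

Finally, $|\mathbf e_i|\lesssim k$ for $i\le k$, and $k=t/(\gamma B)\le\gamma^{-\beta-1}$. The expectation is thus $O(k^4\exp(-\gamma^{-1/2}/2))=O(\gamma^2)$. $\square$

### A.3 Upper bound in Theorem 3.1

Write $h_j=\eta\sqrt{B\lambda_j}$, $\Delta=\eta\sqrt B$, $t_i=i\Delta$ and $\ell_i^2=\mathbb E[|\mathbf e_i|^2\mathbf 1_{T>i}]$.

**One coordinate.** Let $x=\sqrt Be_j$ and $V=\cosh x-1$. One step sends $x$ to $x-h_jS_j$. We have $|\sinh x|\min\{1,|x|\}\ge V$ and $|\sinh x|\le V+\sqrt{2V}$. Before time $T$, Lemma A.1 therefore bounds the next value $V^+$ by

$$\mathbb E[V^+\mid e]\le V+h_j^2(V+1)-m_j\sinh x\sinh h_j\le q_j^2V+h_j^2+2h_j|b_j|\sqrt V,$$

where $q_j^2=1-ah_j/2\ge1/2$.

Set $\sigma_{i,j}^2=\mathbb E[V_{i,j}\mathbf 1_{T>i}]$. Cauchy–Schwarz gives $\sigma_{i+1,j}\le(q_j^2\sigma_{i,j}^2+h_j^2)^{1/2}+Ch_j\ell_i/\sqrt B$. By induction,

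$$\frac{\sigma_{i,j}}{\sqrt B}\le\Big(\frac{q_j^{2i}\sigma_{0,j}^2+2h_j/a}{B}\Big)^{1/2}+C\Gamma_{i,j},\qquad \Gamma_{i,j}:=\frac{h_j}B\sum_{l<i}q_j^{\,i-1-l}\ell_l.$$

**Total loss.** Since $|\theta_j^*|\le A$, we have $\sigma_{0,j}^2\le Be_{0,j}^2\exp(Ah_j/\eta)$. For $i\ge k_1:=\lceil4A/(a\eta)\rceil$, it follows that $q_j^{2i}\sigma_{0,j}^2\le Be_{0,j}^2\exp(-ah_ji/4)$. Now use $x^2\le2V$, $\sum_jh_j/B\lesssim\gamma$, Minkowski's inequality, and (5) with $p=\alpha$ and $p=\beta$. For $k_1\le i\le k$,

$$\ell_i\lesssim t_i^{-s}+\sqrt\gamma+|\Gamma_i|,\qquad|\Gamma_i|\lesssim\frac\Delta B\sum_{l<i}(t_i-t_l)^{1/\beta-1}\ell_l. \tag{8}$$

**Closing the recursion.** Let $f(x)=x^{-s}+\sqrt\gamma+B^{-1/2}x^{1/\beta-1}$ and $M=\max_{k_1\le i\le k}\ell_i/f(t_i)$. We split the last sum in (8).

- For $l<k_1$, use $\ell_l\le R$ and $t_{k_1}\asymp\sqrt B$. Comparison with an integral bounds the contribution by $O(B^{-1/2}t_i^{1/\beta-1})$.
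- For $l\ge\max\{k_1,i/2\}$, use $f(t_l)\lesssim f(t_i)$. The contribution is $O(MB^{-1}t_i^{1/\beta}f(t_i))$.
- For $k_1\le l<i/2$, the kernel is $O(t_i^{1/\beta-1})$, and $\Delta\sum_lf(t_l)\lesssim t_if(t_i)+\log B$. The logarithm covers the term $x^{-s}$ when $s\ge1$.

With $\varepsilon_0=\sqrt N/B+(\log B)/\sqrt B$, these bounds give

$$|\Gamma_i|\lesssim B^{-1/2}t_i^{1/\beta-1}+\varepsilon_0Mf(t_i). \tag{9}$$

Hence $M\le C+C\varepsilon_0M$. Since $\varepsilon_0\to0$ as $c_0\to0$, we obtain $M\lesssim1$. Together with Lemma A.2, this yields $\mathbb E|\mathbf e_k|^2\lesssim f(t)^2$, which is the upper bound in (2). $\square$

### A.4 Lower bound in (1) for every instance

Let $\hat\ell_{i,j}=\|e_{i\wedge T,j}\|_2$. Before time $T$ we have $|m_j|\le2\sqrt B|e_j|+|b_j|$. Jensen's inequality gives $\hat\ell_{i+1,j}\ge(1-2h_j)\hat\ell_{i,j}-Ch_j\ell_i/B$. Since $0\le1-2h_j\le q_j$,

$$\hat\ell_{k,j}\ge(1-2h_j)^k|e_{0,j}|-C\Gamma_{k,j}.$$

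For $j>N$ we have $(1-2h_j)^k\gtrsim1$, so $|\hat\ell_k|\ge ct^{-s}-C|\Gamma_k|$.

For the noise term, (4) gives $\mathbb P(S_{i,1}\ne0\mid\mathbf e_i)\ge c$, and Lemma A.2 gives $\mathbb P(T>k)\ge1/2$. Expanding the square,

$$\hat\ell_{i+1,1}^2\ge(1-5h_1)\hat\ell_{i,1}^2+h_1\big(c\gamma-C\ell_i^2/B^2\big).$$

Iterate over $k/2\le i<k$, where $\ell_i\lesssim f(t)$, and note that $h_1k\ge1$. This gives $\hat\ell_{k,1}^2\ge c\gamma-Cf(t)^2/B^2$.

If $N^{\alpha-\beta}\le c_0B$, then $B^{-1/2}t^{1/\beta-1}\le\sqrt{c_0}\,t^{-s}$. By (9), the subtracted terms in both bounds are absorbed for small $c_0$, so $|\hat\ell_k|^2\gtrsim t^{-2s}+\gamma$. Lemma A.2 removes the stopping time. $\square$

## B Derivation of the Worst-Case Lower Bounds

### B.1 Skewed features

Fix a finite set $J$, a finitely supported unit vector $v$, and an absolute constant $\mu\in(0,1/4]$ chosen below. Define

$$z=G+w(\xi+\mu v) \tag{10}$$

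from the following independent variables.

- $w$ is a uniform sign.
- For $j\in J$, the $\xi_j$ are i.i.d., equal to $1$ with probability $1/5$ and to $-1/4$ otherwise. Outside $J$, $\xi_j=0$.
- $G\sim\mathcal N(0,\,I-\frac14\Pi_J-\mu^2vv^\top)$, where $\Pi_J$ projects onto the coordinates in $J$.

For $j\in J$, $\xi_j$ has mean $0$ and variance $1/4$, so $\mathbb E[zz^\top]=I$. Hoeffding's inequality gives $\|\langle z,x\rangle\|_6\le4|x|$, so Assumption 2.2 holds. Gradients are unchanged when a sample $(z,\epsilon)$ is negated. **We may therefore set $w=1$ in every sample.**

The first lemma quantifies the classical bias of Student's statistic under skewness (see Hall, 1987), uniformly in $B\ge1$.

**Lemma B.1.** *Let $Z\in\mathbb R^B$ have i.i.d. entries, each the sum of a copy of $\xi_j$, $j\in J$, and an independent $\mathcal N(0,\varsigma^2)$ variable, with $\varsigma^2\in[\frac12,\frac34]$. Put $U=\sum_iZ_i/|Z|$. Then $\|U\|_2\lesssim1$, and there is an absolute $x_0>0$ such that $-\mathbb E\psi(xU)\asymp x/\sqrt B$ for $0<x\le x_0$.*

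*Proof.* For $u>0$ put $u'=u/(1+2u\varsigma^2)$. A Gaussian integral gives

$$\mathbb E[Z_1\exp(-uZ_1^2)]=\frac{\exp(-u')-\exp(-u'/16)}{5(1+2u\varsigma^2)^{3/2}}.$$

This is always negative, and it is at most $-cu$ for $u\le1$. Jensen's inequality gives $\mathbb E\exp(-uZ_1^2)\ge\exp(-u)$. Using $|Z|^{-1}=\int_0^\infty\exp(-u|Z|^2)(\pi u)^{-1/2}du$ and keeping only $u\le1/B$,

$$\mathbb EU=B\int_0^\infty\mathbb E[Z_1\exp(-uZ_1^2)]\,\big(\mathbb E\exp(-uZ_1^2)\big)^{B-1}\frac{du}{\sqrt{\pi u}}\le-\frac c{\sqrt B}.$$

Let $U_0=\sum_iZ_i/\sqrt{B\,\mathbb EZ_1^2}$. Each moment of $U_0$ is bounded uniformly in $B$. By (4) and $|U|\le\sqrt B$, so is each moment of $U$.

Now let $g$ be odd with $|g'(y)|\le1+y^2$ and $|g'''|\le1$. Since $U-U_0=U\big(1-|Z|/\sqrt{B\,\mathbb EZ_1^2}\big)$, (4) gives $\mathbb E|g(U)-g(U_0)|\lesssim B^{-1/2}$. With (3), this yields $|\mathbb Eg(U)|\lesssim B^{-1/2}$. Apply this to $g(y)=y$ and to $g(y)=x^{-3}(\psi(xy)-\psi'(0)xy)$. We obtain $-\mathbb EU\asymp B^{-1/2}$ and

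$$\mathbb E\psi(xU)=\psi'(0)x\,\mathbb EU+O(x^3/\sqrt B).\qquad\square$$

Fix $\mu=\min\{1,x_0\}/4$. At a state $e$, define

$$\tau=\sqrt{1+|e|^2},\qquad\rho=e/\tau,\qquad\bar\rho=\langle\rho,v\rangle,\qquad\chi=\sum_{l\in J}|\rho_l|^3.$$

The residual of a sample, divided by $\tau$, is $r=\mu\bar\rho+X+\langle\rho,\xi\rangle$. Here $X=\langle\rho,G\rangle-\epsilon/\tau$ is Gaussian, with variance $1-\frac14|\Pi_J\rho|^2-\mu^2\bar\rho^2\in[\frac{11}{16},1]$.

For $0\le\vartheta\le\mu/\sqrt B$, let $\mathbb E_\vartheta$ denote expectation under the batch law tilted by the density

$$\prod_{i\le B}\exp\big(\vartheta X^{(i)}-\tfrac12\vartheta^2\operatorname{Var}X\big). \tag{11}$$

The tilt only shifts the Gaussian means. Put $\bar r=\mathbb E_\vartheta r=\mu\bar\rho+\vartheta\operatorname{Var}X$, so that $|\bar r|\le2\mu$.

**Lemma B.2** (Drift of a skewed coordinate). *Suppose $v$ equals a constant $v_*\in[0,B^{-1/2}]$ on $J$. For $j\in J$ with $|\rho_j|\le1/4$,*

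$$\mathbb E_\vartheta S_j=\zeta\rho_j-\frac{\kappa_j\bar r}{\sqrt B}+O\Big(\frac\chi{\sqrt B}+B^{3/2}|\rho_j|^3+\sqrt B\,(|\rho_j|+v_*)(|\rho_j|+|\bar r|+|\bar\rho|)\Big),$$

*where $\kappa_j\asymp1$, and $\zeta\in[0,\sqrt B]$ does not depend on $j$.*

*Proof.* Let $\varsigma^2=\operatorname{Var}G_j=\frac34-\mu^2v_*^2$. We have $\operatorname{Cov}(X,G_j)=\frac34\rho_j-\mu^2\bar\rho v_*$. Hence $\bar z_j=\mathbb E_\vartheta z_j$ and $g_j=\operatorname{Cov}(X,G_j)/\varsigma^2$ satisfy

$$|\bar z_j|\le v_*+|\rho_j|/\sqrt B,\qquad|g_j-\rho_j|\le v_*(|\rho_j|+|\bar\rho|),\qquad|g_j|\le\tfrac12.$$

Let $G_j^\circ$ be $G_j$ minus its tilted mean. Regressing $X$ on $G_j$ gives

$$r=\rho_jz_j+\bar r+\big[(g_j-\rho_j)G_j^\circ-\rho_j\bar z_j\big]+\sum_{l\in J\setminus\{j\}}\rho_l\xi_l+X_j.$$

Here $X_j$ is a centered Gaussian with variance at least $1/2$, independent of $(G_j,\xi)$. Let $Z$ and $\mathbf r$ hold the batch values of $z_j$ and $r$. Put $\omega=Z/|Z|$ and $U=\sum_i\omega_i$, so that $S_j=\operatorname{sgn}\langle\omega,\mathbf r\rangle$.

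*Step 1: smoothing.* Integrating out $X_j$ replaces the sign by a function whose first three derivatives are bounded. Deleting the bracket then costs $O(\sqrt B(|g_j-\rho_j|+|\rho_j\bar z_j|))$.

*Step 2: the other skewed coordinates.* Condition on $Z$ and apply (3) to the variables $\omega_i\rho_l\xi_l^{(i)}$ with $l\ne j$. The cost is $O(\chi\,\mathbb E|\omega|_3^3)$, which is $O(\chi/\sqrt B)$ by (4). We are left with the expectation of

$$\Psi(Z)=\psi\Big(\frac{\rho_j|Z|+\bar rU}{\varsigma_j}\Big),\qquad\varsigma_j^2=1-\mu^2\bar\rho^2-\tfrac14\rho_j^2-g_j^2\varsigma^2\in[\tfrac12,1].$$

*Step 3: centering.* Shifting the Gaussian part of each $Z_i$ by $\bar z_j$ has a likelihood ratio of variance $\exp(B\bar z_j^2/\varsigma^2)-1\lesssim B\bar z_j^2$. Under the centered law, $\Psi$ has standard deviation $O(|\rho_j|+|\bar r|)$, by (4) and Lemma B.1. The change in $\mathbb E\Psi$ is the covariance of $\Psi$ with this ratio. Centering $Z$ therefore costs $O(\sqrt B|\bar z_j|(|\rho_j|+|\bar r|))$.

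*Step 4: splitting.* Since $|\psi(x+y)-\psi(x)-\psi(y)|\le|xy|$, we may split $\Psi$ into two terms at cost $O(\sqrt B|\rho_j\bar r|)$. Lemma B.1 gives $\mathbb E\psi(\bar rU/\varsigma_j)=-\kappa_j\bar r/\sqrt B$. With $\zeta=\psi'(0)\mathbb E|Z|$, Taylor's theorem gives

$$\mathbb E\psi(\rho_j|Z|/\varsigma_j)=\zeta\rho_j+O\big(B^{3/2}|\rho_j|^3+\sqrt B|\rho_j|(|\rho_j|+|\bar\rho|)\big).$$

Every cost is within the stated error. $\square$

### B.2 The burn-in imprint

The next proposition holds for all hyperparameters. It contains the lower bound in (2), and so completes the proof of Theorem 3.1.

**Proposition B.3.** *If $\eta k<1/2$, then $\mathcal W\gtrsim1$. Otherwise*

$$\mathcal W\gtrsim t^{-2s}+\min\{1,\gamma+\eta^2\}+\mathcal I,\qquad\mathcal I:=\frac{\min\{N,B^2\}}{Bt^2}.$$

*Proof.* Unless stated otherwise, take $\lambda_j=j^{-\beta}$ and $\theta_j^*=j^{(\beta-\alpha)/2}$. If $\eta k<1/2$, then $|e_{k,1}|\ge1/2$. Assume from now on that $\eta k\ge1/2$, so $t\ge1/2$ and $\mathcal I\lesssim1$.

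**Gaussian terms.** For Gaussian features, $Y$ in (6) is symmetric, so $|m_j|\le\sqrt B|e_j|$. With $h_j=\eta\sqrt{B\lambda_j}$,

$$\mathbb Ee_{i+1,j}^2\ge(1-2h_j)\mathbb Ee_{i,j}^2+\eta^2\lambda_j.$$

Coordinates with $h_jk\le1/4$ keep half of their initial loss, so $\mathcal W\gtrsim t^{-2s}$. If $\eta\sqrt B\le1/2$, induction gives $\mathbb Ee_{k,1}^2\ge\min\{1,\gamma/2\}$. Otherwise $\gamma\le2\eta^2$. In either case $\theta_{k,1}\in\eta\mathbb Z$, and some $\theta_1^*\in[1,2]$ lies at distance at least $\frac12\min\{1,\eta\}$ from this lattice. Together these facts give $\mathcal W\gtrsim\min\{1,\gamma+\eta^2\}$.

**The instance.** Fix a small constant $\varepsilon$. It remains to prove $\mathcal W\gtrsim\mathcal I$ when $\gamma\le\varepsilon^2\mathcal I$. This condition implies

$$\eta k\sqrt\gamma\le\varepsilon,\qquad\eta\sqrt k\le2\varepsilon/\sqrt B,\qquad B\gamma\le1. \tag{12}$$

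Use (10) with $v=(1,0,0,\dots)$. Let $n=\lceil(t/\varepsilon)^{2/\beta}\rceil$, and let $J$ consist of the first $\lceil\min\{N,B^2\}\rceil$ integers after $n$. Then $|J|\le\min\{n,B^2\}$. Put

$$\Theta=\max_{i\le k,\,j\in J}\mathbb E|\theta_{i,j}-\theta_j^*|,\qquad\hat\chi=\sum_{l\in J}|e_l|^3,\qquad P_\pm=\eta\sum_{i<k}\mathbb E(\rho_{i,1})_\pm.$$

For $j\in J$ we have $\eta k\sqrt{\lambda_j}\le\varepsilon/\sqrt B$, and hence $|e_{i,j}|\le3\varepsilon/\sqrt B$ deterministically. It follows that

$$\eta\sum_{i<k}\sqrt B\,\mathbb E|e_{i,j}|\le\varepsilon\Theta,\qquad\eta\sum_{i<k}\mathbb E\hat\chi_i\le|J|\,\frac{9\varepsilon^2}B\,\frac{\varepsilon\Theta}{\sqrt B}\le\varepsilon\sqrt B\,\Theta. \tag{13}$$

**The leading coordinate.** While $\eta i\le1/2$, we have $e_{i,1}\le-1/2$ and $\tau\lesssim1$. Thus $P_-\gtrsim1$.

To bound $P_+$, note that with $w=1$ the feature $z_1$ is independent of the others. Let $Z$ hold its batch values. Integrating out the other Gaussian variables and applying (3) gives

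$$m_1=\mathbb E\psi\Big(e_1|Z|\big/\sqrt{\tau^2-e_1^2}\Big)+O(\hat\chi).$$

By (4), $m_1\ge c\min\{1,\sqrt B\rho_1\}-C\hat\chi$ whenever $e_1\ge0$.

Let $Q$ vanish on $(-\infty,0]$ and have derivative $Q'(x)=\min\{1,x_+/\sqrt{B\gamma}\}$. If $\rho_1>\sqrt\gamma$, then $Q'(e_1)\ge\max\{B^{-1/2},\rho_1\}$. Hence, at every state,

$$Q'(e_1)m_1\ge c\big((\rho_1)_+-\sqrt\gamma\big)-C\hat\chi.$$

Since $Q(e_{0,1})=0$ and $Q'$ is $(B\gamma)^{-1/2}$-Lipschitz,

$$0\le\mathbb EQ(e_{k,1})\le-\eta\sum_{i<k}\mathbb E[Q'(e_{i,1})m_{i,1}]+\tfrac12\eta k\sqrt\gamma.$$

With (12) and (13), this yields $P_+\lesssim\varepsilon+\varepsilon\sqrt B\,\Theta$.

**The slow coordinates.** For $j\in J$, Lemma B.2 with $v_*=\vartheta=0$ gives

$$m_j=-\kappa_j\mu\rho_1/\sqrt B+O\big(\sqrt B|e_j|+\hat\chi/\sqrt B\big).$$

The martingale part of $\theta_{i,j}$ has $L^1$ norm at most $\eta\sqrt k$. Summing over steps and using (13),

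$$\Theta\le\theta_n^*+\eta\sqrt k+\frac{C(P_-+P_+)}{\sqrt B}+C\varepsilon\Theta,$$

$$\mathbb E[\theta_j^*-\theta_{k,j}]\ge\theta_j^*+\frac{cP_--CP_+}{\sqrt B}-C\varepsilon\Theta.$$

The constants here do not depend on $\varepsilon$. For small $\varepsilon$, the first inequality gives $\Theta\lesssim\theta_n^*+P_-/\sqrt B$. Since $\theta_j^*\asymp\theta_n^*$ on $J$, the second then gives $\mathbb E[\theta_j^*-\theta_{k,j}]\gtrsim B^{-1/2}$. Therefore $\mathbb E\mathcal L(\theta_k)\gtrsim|J|n^{-\beta}/B\gtrsim\mathcal I$. $\square$

### B.3 Proof of Theorem 3.2

Use (10) with $J=\{n+1,\dots,2n\}$ and $v=\mathbf 1_J/\sqrt n$. On $J$, take $\lambda_j=n^{-\beta}$ and $\theta_j^*=n^{(\beta-\alpha)/2}$. Elsewhere keep the exact power laws. For a large constant $M\ge4$, define

$$u=\langle e,v\rangle,\qquad p=\log n,\qquad F=u^2-M^2|\Pi_Je|_p^2,\qquad\bar S=\frac1n\sum_{j\in J}S_j.$$

Note that $n^{2/p}<8$ and $2\mathcal L\ge F_+$. We choose $C_1$ large after $M$. The initial value of $F$ is then at least $n^{1-\alpha}/2$.

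Consider a state with $F>0$. Negating $(e,\epsilon)$ negates $S$, so we may assume $u>0$. Then $|\rho_j|\le\bar\rho/M$ on $J$, $\chi\le\bar\rho/M$, and $\bar\rho\le\bar r/\mu$.

**Outward drift.** Average Lemma B.2 over $J$, using $\sum_{j\in J}|\rho_j|\le\sqrt n$ and $n\ge C_1B^2$. The linear terms average to $\zeta\bar\rho/\sqrt n$. For every allowed $\vartheta$,

$$\mathbb E_\vartheta\bar S\le-\frac{\bar r}{\sqrt B}\Big(c-\frac CM-\frac{CB}{\sqrt n}\Big)\le-\frac{c\,\bar r}{2\sqrt B}. \tag{14}$$

In particular, $\mathbb E\bar S\le-c\bar\rho/\sqrt B$. We also have $|m_j|\lesssim\sqrt B\bar\rho$ on $J$. This follows from Lemma B.2 if $\sqrt B|\rho_j|\le1$, and from $|m_j|\le1$ otherwise.

**Fluctuations.** We use the change-of-measure argument of Chapman & Robbins (1951). At $\vartheta=\mu/\sqrt B$, (14) gives $|\mathbb E_\vartheta\bar S|\gtrsim1/B$, while the density (11) has second moment at most $2$. By Cauchy–Schwarz, $\mathbb E\bar S^2\gtrsim B^{-2}$.

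**One step.** For $p\ge2$, the function $|x|_p^2$ has a gradient $g(x)$ of dual norm $2|x|_p$, and

$$|x+y|_p^2\le|x|_p^2+\langle g(x),y\rangle+(p-1)|y|_p^2$$

(Dümbgen et al., 2010). Put $h=\eta_in^{-\beta/2}$. The step sends $u$ to $u-h\sqrt n\bar S$. The next value $F^{\rm new}$ therefore satisfies

$$\mathbb E[F^{\rm new}\mid e]\ge F+\frac{hu^2}\tau\Big(c\sqrt{\frac nB}-CM\sqrt B\Big)+h^2\Big(\frac{cn}{B^2}-8M^2\log n\Big).$$

For large $C_1$ the first bracket is at least $1$. Taking positive parts, at *every* state we have

$$\mathbb E[F^{\rm new}_+\mid e]\ge(1+h/\tau)F_+-8M^2h^2\log n.$$

Summing over steps proves the second claim.

If $n\ge C_1B^2\log n$, the second bracket is nonnegative and the subtracted term can be dropped. This gives $\mathbb E\mathcal L(\theta_k)\ge n^{1-\alpha}/4$. Finally, $\tau\le C(1+\sum_{l<i}\eta_l)$ deterministically at step $i$, and

$$\sum_{i<k}\frac{\eta_i}{1+\sum_{l<i}\eta_l}\ge\log\Big(1+\sum_{i<k}\eta_i\Big).$$

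Hence $\mathbb EF_+\to\infty$ when $\sum_i\eta_i=\infty$. $\square$

## C Scaling Analysis

Here $D$ is large and $k=\lfloor D/B\rfloor$. Thus $\gamma\asymp t/D$, $\eta k=t/\sqrt B$ and $\eta\sqrt B\asymp tB/D$.

### C.1 Batch size: proof of Theorem 4.1

For sufficiency, choose $\eta$ so that $t=D^{1/(2s+1)}$. Then $B_-=N^{\max\{1/2,\alpha-\beta\}}$ and $B_+=\min\{t^2,D/t\}$. All conditions of Theorem 3.1 hold when $CB_-\le B\le B_+/C$.

For necessity, Proposition B.3 forces $\eta k\ge1/2$ and $t\asymp D^{1/(2s+1)}$. It also forces $\eta^2+\mathcal I\lesssim\gamma\asymp N^{1-\alpha}$. The bounds $\eta k\ge1/2$ and $\eta^2=B\gamma^2\lesssim\gamma$ give $B\lesssim B_+$.

Next apply the second part of Theorem 3.2 with $n=\lceil\max\{C_1B^2,\delta N\}\rceil$, for a fixed $\delta>0$. Its error term is

$$C_1n^{-\beta}(\log n)\,\gamma N^{\beta/2}=o(N^{1-\alpha}).$$

Hence $n\ge c'N$ for large $D$, with $c'$ independent of $\delta$. Taking $\delta=c'/4$ gives $B^2\gtrsim N$. Then $\mathcal I\gtrsim N^{1-\beta}/B$, so $B\gtrsim N^{\alpha-\beta}$ as well. $\square$

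### C.2 Data scaling: proof of Theorem 4.2

For the lower bound we may assume $\eta k\ge1/2$. Then $1\le B\le4t^2$, so

$$\mathcal I=t^{-2}\min\{N/B,\,B\}\gtrsim t^{-2(2-1/\beta)}.$$

Proposition B.3 gives $\mathcal W\gtrsim t^{-2\bar s}+\min\{1,t/D\}\gtrsim D^{-2\bar s/(2\bar s+1)}$.

For the upper bound, take $t=D^{1/(2\bar s+1)}$ and $B=\lfloor c\,t^{2\min\{\bar s,1\}}\rfloor$ with $c$ small. Then $\eta k\ge c^{-1/2}$ and $\eta\sqrt B\le2c$. Also $N/B^2\to0$, because $\bar s>1/2$. Theorem 3.1 applies, and each term of (2) is $O(t^{-2\bar s})$. $\square$

### C.3 Comparison with SGD

We recall why the known SGD law holds on the whole class. For SGD,

$$\mathbb Ee_{i+1,j}^2=(1-\eta\lambda_j)^2\,\mathbb Ee_{i,j}^2+\frac{\eta^2\lambda_j^2}B\,\Sigma_{i,j},\qquad1\le\Sigma_{i,j}\le1+A^4\,\mathbb E|\mathbf e_i|^2.$$

For $\eta\le c$, unrolling and induction give $\mathbb E|\mathbf e_i|^2\lesssim1$, so $\Sigma_{i,j}\asymp1$. Hence $\mathbb E\mathcal L(\theta_k)\asymp(\eta k)^{-s}+\eta/B$ for $\eta k\ge1$, and the optimum is of order $D^{-s/(s+1)}$. This beats the rate of Theorem 4.2 exactly when $s>2\bar s$, that is, when $\alpha>4\beta-1$.

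## D Concluding Remarks

A diagonal Hessian and Hessian-aligned noise determine the scaling law of SGD at every batch size. For SignSGD, they guarantee the Gaussian data rate only above a batch size that grows with the data, and for $\alpha>2\beta$ at no batch size.

These are worst-case statements. The hard instance may depend on the hyperparameters, and we make no claim about how close language-model features come to it. Apart from Theorem 3.2, the results concern constant learning rates. The corresponding laws for general schedules, for momentum, and outside the range $\alpha\ge\beta>2$ are not settled here.
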